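# Exponential Gaps in Face Based Linear Program Bounds for Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, for two simple families of Markovian networks, how much is gained by using a different quadratic on each face in the average cost inequality, as proposed by Morrison and Kumar. For $L$ identical M/M/1 queues in tandem at a fixed load $\rho$, the mean population is $L\rho/(1-\rho)$. The best upper bound from a single quadratic has order $(1-\rho)^{-L}$, and the best face based upper bound has order $(1-\rho^2)^{-L}$. The bound remains exponential in $L$ if the quadratic may depend on the queue lengths up to any fixed depth $K$. For fixed $L$ and $K$ it is asymptotic to $(K+1)^{1-L}(1-\rho)^{-L}$ in heavy traffic.

We also exhibit a re-entrant line with $L$ buffers, stable under LBFS at all arrival rates below $2/3$, for which the face based program is feasible only up to a rate asymptotic to $\sqrt{(\log L)/L}$. At each fixed rate below $2/3$, depth of order $\log L$ is necessary and sufficient for feasibility. In contrast, a single cubic gives a bound $O(L^2/(1-\rho))$ for the first family, and proves the stability of the second at every rate below $2/3$.

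**Keywords:** Queueing networks, performance bounds, stability, linear programming, Lyapunov functions.

## 1 Introduction

Quadratic test functions lead to the performance LPs of [2, 3] and the stability LPs of [4]. In [5] they are used to bound the order of the heavy traffic pole. Morrison and Kumar [1] strengthened these programs by giving each face of the orthant its own quadratic, at the price of examining up to $3^L$ regions for $L$ buffers.

Later work includes bounds from piecewise linear functions [6], general error estimates for approximate linear programs [7], and numerical studies of richer basis functions for networks [8]. We know of no earlier result which determines the order of the error of the face based bound in the number of buffers, or the order of its pole.

In this paper we determine both for the balanced tandem line. The faces improve on a single quadratic by a factor of order $(1+\rho)^L$, but the bound is still exponentially too large at every load. Its pole has order $L$, while the true pole is simple. Resolving any fixed number of further layers along the boundary removes neither defect (Theorem 7.2).

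We then show that when the route returns once to the first station, this error feeds back on itself and the program becomes infeasible. The fraction of the stability region which it certifies tends to zero, and we find its exact asymptotics (Theorem 8.2). For these two families, raising the degree by one is far more effective than adding layers (Theorem 9.1).

The reason is that a function which cannot distinguish queue lengths above $K$ cannot distinguish the network from one which discards customers above that level. The program is therefore governed by a renewal equation built from a line of loss queues. For $K=1$ that line is a system of coalescing random walks, whose throughput is known [9, 10]. We also borrow the classical method of saturating a set of buffers and averaging over the induced chain [11].

## 2 Description of the two networks

Customers arrive at rate $\lambda>0$ and visit buffers $b_1,\dots,b_L$ in order. Arrivals are Poisson and services are exponential. The state is $x\in\mathbb Z_+^L$, and $u_i=u_i(x)\in\{0,1\}$ indicates whether $b_i$ is in service. With unit vectors $e_i$, and $e_{L+1}=0$, the generator is

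$$\mathcal AW(x)=\lambda[W(x+e_1)-W(x)]+\sum_{i=1}^L\mu_iu_i[W(x-e_i+e_{i+1})-W(x)].$$

We write $\varepsilon=1-\lambda$, $N_l=x_1+\dots+x_l$ and $|x|=N_L$.

**The tandem line.** Each buffer has its own station, $\mu_i=1$, and $u_i=1\{x_i\ge1\}$. The load is $\rho=\lambda<1$. In steady state the coordinates are independent, with $P(x_i=m)=\varepsilon\rho^m$. The time reversed process is the same line run in the opposite direction [12].

**The loop.** Here $L\ge3$. Buffers $b_1$ and $b_L$ share a station, and every other buffer has its own. We take $\mu_1=2$ and $\mu_i=1$ for $i\ge2$. The policy is preemptive LBFS (last buffer first served), so

$$u_1=1\{x_1\ge1,\ x_L=0\},\qquad u_i=1\{x_i\ge1\}\quad(i\ge2).$$

The load is $\rho=3\lambda/2$, and we assume $\lambda<2/3$. The loop is stable in this whole range, by [13] or by Theorem 9.1 below.

Both chains are irreducible. Any state can be emptied. To reach $x$ from the origin, admit $|x|$ customers, move all but $x_1$ of them to $b_2$, and then advance them to their places. Consequently no region can be discarded as transient in the manner of [1, Sections 7 and 8].

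## 3 The average cost inequality at depth $K$

Fix an integer $K\ge0$, and let $x\wedge K$ denote the componentwise minimum. The *cell* of $s\in\{0,\dots,K\}^L$ is $\{x:x\wedge K=s\}$. Let $\mathcal W_K$ be the class of functions which agree on each cell with a polynomial of degree at most two. Depth $0$ gives a single quadratic, and depth $1$ gives the face based functions of [1].

Let $J_K^+$ be the infimum of those $J$ for which some $W\in\mathcal W_K$ satisfies

$$\mathcal AW(x)+|x|\le J\quad\text{for all }x.\tag{1}$$

Call depth $K$ *feasible* if (1) has a solution. Let $J_K^-$ be the supremum of those $J$ for which the reverse inequality has a solution. Passing to the uniformized chain of [1] only rescales $W$.

No sign condition is placed on $W$. Our negative results therefore apply to the LP of [1, Theorem 4.1], to its copositive refinement [1, Theorem 4.4], and to the functional bounds of [1, Section 9].

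In the other direction, each piecewise quadratic that we construct has the same quadratic part on all cells, and nonnegative quadratic and linear coefficients. Its drift is affine on each cell of depth $K+1$. For $K=1$ such a solution of (1) satisfies constraints (8)–(12) of [1]. Thus our results for $K=1$ also hold for the LP of [1] itself.

## 4 A line with losses

Consider $n$ buffers of capacity $K$, driven by independent unit rate Poisson clocks $0,\dots,n$. Clock $0$ brings a customer to buffer $1$. Clock $i\ge1$ moves a customer, if there is one, from buffer $i$ to the next buffer, or out of the line if $i=n$. A customer who finds a full buffer is lost.

The empty state is accessible from every state, so the stationary law is unique. Let $\mathcal G_n$ be the generator, let $\theta_n$ be the stationary throughput, and set $\theta_0=1$. Then

$$d_n:=\theta_{n-1}-\theta_n\ge0$$

is the rate of loss at buffer $n$. Put $D(\zeta)=\sum_{n\ge1}d_n\zeta^n$.

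**Lemma 4.1.**

(i) *$d_1=1/(K+1)$.*

(ii) *If $0<t<1$, $T=(K+1)/t$ and $n\ge Te^T$, then $\theta_n\le t$. In particular $D(1)=1$.*

(iii) *$\theta_n\ge r-nr^{K+1}$ for $0<r<1$.*

(iv) *If $K=1$, then $D(\zeta)=1-\sqrt{1-\zeta}$, and $\theta_n=\binom{2n}{n}4^{-n}\le(\pi n)^{-1/2}$ for $n\ge1$.*

(v) *There is a nonincreasing function $h_n:\{0,\dots,K\}^n\to[0,n2^K]$ with $\mathcal G_nh_n(s)=1\{s_n\ge1\}-\theta_n$.*

Part (iv) is known [9, 10]. All five parts are proved in Appendix A.1.

Let $z=z_K(\lambda)\in(0,1)$ be the root of $D(z)=1-\lambda$. Since $D(\zeta)=\zeta$ when $K=0$,

$$z_0(\lambda)=1-\lambda,\qquad z_1(\lambda)=1-\lambda^2.$$

Define $a_n\ge0$ by $\varepsilon a_n=1\{n=0\}+\sum_{m=1}^nd_ma_{n-m}$, and let $R_n=a_0+\dots+a_n$. Summing, and then summing by parts, gives

$$\varepsilon R_n=1+\sum_{m=1}^nd_mR_{n-m},\qquad \sum_{m=0}^na_{n-m}(\theta_m-\lambda)=1.\tag{2}$$

**Lemma 4.2.**

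(i) *$a_n\le z^{-n}/\varepsilon$ and $R_n\ge z^{-n}$.*

(ii) *For fixed $n$ and $K$, $\;a_n\sim R_n\sim(K+1)^{-n}\varepsilon^{-n-1}$ as $\lambda\uparrow1$.*

(iii) *If $K=1$, then $z^{-n-1}-1\le\lambda R_n\le2z^{-n-1}$.*

**Proof:** Parts (i) and (ii) follow by induction. For the bound on $R_n$, the inductive step is

$$\varepsilon R_n\ge1+z^{-n}\Big(\varepsilon-\sum_{m>n}d_mz^m\Big)\ge\varepsilon z^{-n}.$$

For $K=1$, (2) gives

$$\sum_nR_n\zeta^n=\frac1{(1-\zeta)(\sqrt{1-\zeta}-\lambda)}=\frac{(1-\zeta)^{-1/2}+\lambda(1-\zeta)^{-1}}{z-\zeta}.$$

Hence $z^{n+1}R_n=\sum_{m\le n}(\theta_m+\lambda)z^m$, which lies between $(1-z^{n+1})/\lambda$ and $2/\lambda$. $\square$

## 5 Constructing solutions

Let $k_0=1$ for the tandem line and $k_0=2$ for the loop. For $k_0\le k<l\le L$, define

$$H_{kl}(x)=h_{l-k}(x_{k+1}\wedge K,\dots,x_l\wedge K).$$

We claim that

$$\mathcal A(x_kH_{kl})\le x_k(u_l-\theta_{l-k})+2(l-k)2^K.\tag{3}$$

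Entries to $b_k$ occur at rate at most $2$, which accounts for the last term. A service at $b_k$ changes $x_kH_{kl}$ by at most $x_k[H_{kl}(x+e_{k+1})-H_{kl}(x)]$, so it plays the role of clock $0$. After a service at one of $b_{k+1},\dots,b_l$, the truncated state is at least the corresponding successor in the loss line. Since $h_{l-k}$ is nonincreasing, these services together contribute at most $x_k\mathcal G_{l-k}h_{l-k}$. This proves (3).

For $l\ge k_0$, put

$$V_l=\tfrac12N_l(N_l+1)+\sum_{k=k_0}^{l-1}x_kH_{kl},\qquad U=\sum_{l=k_0}^La_{L-l}V_l.$$

The first term of $V_l$ has drift $\lambda+(\lambda-u_l)N_l$. Using (3) and $u_lx_l=x_l$,

$$\mathcal AV_l\le\lambda N_l-\sum_{k=k_0}^l\theta_{l-k}x_k+1+2^Kl(l-1).$$

The second identity in (2) now yields the following.

**Lemma 5.1.** *Let $J_U=\sum_{l=k_0}^La_{L-l}[1+2^Kl(l-1)]$.*

(i) *In the tandem line, $\mathcal AU+|x|\le J_U$.*

(ii) *In the loop, $\mathcal AU\le\lambda R_{L-2}\,x_1-(x_2+\dots+x_L)+J_U$.*

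## 6 Constraints on every solution

We now show that the same renewal equation bounds all solutions from below. On the cell of $s$, put $y=x-s$ and write

$$W(x)=c(s)+\sum_ip_i(s)y_i+\tfrac12\sum_{i,j}q_{ij}(s)y_iy_j,\qquad q_{ij}=q_{ji}.$$

The sums range over the indices at which $s$ equals $K$. The other components of $y$ vanish.

Call every index *free*, except for the index $L$ in the loop. Giving a free buffer an inexhaustible supply of customers disables no transition. The chain of the remaining coordinates is therefore irreducible whenever a set of free buffers is saturated in this way.

For the loop and $2\le j\le L$, let $s^j$ equal $K$ on $\{1\}\cup\{j,\dots,L\}$ and $0$ elsewhere.

**Lemma 6.1.** *Suppose $W\in\mathcal W_K$ and $\mathcal AW\le C(1+|x|)$ for some $C$.*

(i) *If $i$ and $j$ are free, then $q_{ij}(s)$ is a constant $q_{ij}$.*

(ii) *In the loop, define $q_{iL}=q_{Li}=\min_sq_{iL}(s)$ for $i<L$. The minimum is attained at $s^L$ if $i=1$, and at $s^i$ otherwise.*

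**Proof:** Let $i$ be free and $x_i\ge K+1$. Regard the coefficients as functions of $x$ through $x\wedge K$. The coefficient of $m^2$ in $\mathcal AW(x+me_i)$ is $\frac12\mathcal Aq_{ii}(x)$, so $\mathcal Aq_{ii}(x)\le0$. Thus $q_{ii}$ is superharmonic for the chain with $b_i$ saturated. It takes finitely many values, and a superharmonic function equals its minimum at every state accessible from a minimizer. Hence $q_{ii}$ is constant.

Next let $j\ne i$ and $x_i,x_j\ge K+1$. Now $\mathcal AW(x+me_i+ne_j)$ is affine in $m$. Its slope is $n\mathcal Aq_{ij}(x)$ plus a term independent of $n$, and is at most $C$. So $q_{ij}$ is superharmonic when $b_i$ and $b_j$ are saturated. If $j$ is free, this proves (i).

If $j=L$ in the loop, then $b_1$ is never served. For $i=1$ we can reach the cell of $s^L$ from any state by emptying $b_2,\dots,b_{L-1}$. For $i\ge2$ we can reach the cell of $s^i$ by emptying $b_2,\dots,b_{i-1}$, filling $b_1$ with arrivals, and filling the later buffers from $b_i$. This proves (ii). $\square$

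For the rest of this section let $(J,W)$ satisfy (1), with slack $S=J-|x|-\mathcal AW\ge0$. For free $k$ and $x_k\ge K$, set

$$F_k(x)=W(x+e_k)-W(x)=p_k(s)+\tfrac12q_{kk}+\sum_jq_{kj}(s)y_j.$$

On $x_k\ge K+1$ the increment $S(x+e_k)-S(x)$ equals $-1-\mathcal AF_k(x)$, which does not depend on $x_k$. Since $S\ge0$,

$$\gamma_k(x):=-1-\mathcal AF_k(x)\ge0\qquad(x_k\ge K+1).\tag{4}$$

Let $B$ be a set of free indices. The chain *pinned on $B$* makes the transitions of the network, but after each one it resets the coordinates in $B$ to $K+1$ and truncates the others at $K$. Under any stationary law of this finite chain, define

$$f_0=\lambda,\qquad f_i=\mu_iEu_i,\qquad v_i=f_{i-1}-f_i.$$

For $i\notin B$, $v_i$ is a rate of loss, so $v_i\ge0$.

**Lemma 6.2.** *For every $k\in B$, $\;1+\sum_iq_{ki}v_i\le0$.*

**Proof:** In the tandem line let $\tilde F_k=F_k$. In the loop, obtain $\tilde F_k$ from $F_k$ by replacing $q_{kL}(s)$ with its minimum. Then $\tilde F_k\le F_k$, with equality at the states of the pinned chain, since $y_L=0$ there. At these states $\mathcal A\tilde F_k\le\mathcal AF_k\le-1$.

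Moreover $\tilde F_k(x)=\sum_iq_{ki}x_i+p(x\wedge K)$ for some function $p$. Resetting and truncating do not alter $x\wedge K$, so $\mathcal A[p(x\wedge K)]$ has stationary mean zero. Taking means proves the claim. $\square$

Let $r_k=\min\{q_{jk}:j\le k,\ j\text{ free}\}$.

**Lemma 6.3.** *The inequalities*

$$\varepsilon r_k\ge1+\sum_{n=1}^{L-k}d_nq_{k,k+n}\ge1+\sum_{n=1}^{L-k}d_nr_{k+n}\tag{5}$$

*hold for every $k$ in the tandem line. In the loop they hold whenever $2\le k<L$ and $\theta_{L-k}\le1/2$.*

**Proof:** Choose $j\le k$ with $q_{jk}=r_k$, and pin $B=\{j,\dots,k\}$. The buffers after $b_k$ form the line of Section 4. Hence $v_{k+n}=d_n$, while $\sum_{i\le k}v_i=\lambda-f_k=-\varepsilon$.

For $i<j$ we have $v_i\ge0$. For $j<i\le k$ we have $v_i=0$, with one exception: in the loop with $j=1$, $v_2=2(1-\theta_{L-k})-1\ge0$. Therefore

$$\sum_{i\le k}q_{ki}v_i=-\varepsilon r_k+\sum_{i\le k,\ i\ne j}(q_{ki}-r_k)v_i\ge-\varepsilon r_k.$$

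Lemma 6.2 now gives (5). $\square$

## 7 Performance bounds for the tandem line

Comparing (5) with (2) shows that every solution of (1) has

$$r_k\ge R_{L-k}\qquad(1\le k\le L).\tag{6}$$

It remains to pass from the coefficients to $J$. In this section $E$ refers to the product form law.

By Lemma 6.1, $F_k$ is a linear function plus a function of $x\wedge K$. So $\gamma_k$ depends only on the values $x_i\wedge(K+1)$ for $i\ne k$, and we regard it as a function of those coordinates. It follows that

$$S(x)\ge\sum_k(x_k-K-1)^+\gamma_k(x).$$

Since $W$ has polynomial growth, $E\mathcal AW=0$. By independence,

$$J-\frac{L\rho}{\varepsilon}=ES\ge\frac{\rho^{K+2}}{\varepsilon}\sum_kE\gamma_k.\tag{7}$$

The next lemma is proved in Appendix A.2. We set $q_{k,L+1}=0$.

**Lemma 7.1.** *There is a constant $C$, depending only on $K$ and $\rho$, such that $|q_{kj}-q_{k,j+1}|\le C\,E\gamma_k$ whenever $j\ne k$.*

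**Theorem 7.2: (Orders of the bounds for the tandem line).** *Fix $K\ge0$.*

(i) *For each $\rho\in(0,1)$ there are constants $c,C>0$, depending only on $K$ and $\rho$, such that*

$$c\,z_K(\rho)^{-L}\le J_K^+\le C\,z_K(\rho)^{-L}\quad\text{for all }L.$$

*In particular $J_0^+=\Theta((1-\rho)^{-L})$ and $J_1^+=\Theta((1-\rho^2)^{-L})$.*

(ii) *For each $L$,*

$$\lim_{\rho\uparrow1}(1-\rho)^LJ_K^+=(K+1)^{1-L}.$$

(iii) *For all $L$ and $\rho$,*

$$\frac{\rho}{1-\rho}\le J_K^-\le\frac{\rho}{1-\rho}+(K+1)L(L-1).$$

**Proof:** (i) Lemmas 5.1 and 4.2 give

$$J_K^+\le J_U\le\frac{z^{-L}}{\varepsilon}\sum_{l\ge1}z^l[1+2^Kl(l-1)].$$

For the lower bound, choose $n_0$ with $\theta_{n_0}\le\rho/2$. Since $J\ge\rho/\varepsilon$ by (7), we may assume $L\ge n_0+2$. For $1\le n\le n_0$, apply Lemma 7.1 and (7) along the sequence

$$q_{12},\ q_{13},\ \dots,\ q_{1,2+n},\ q_{2,2+n}.$$

This gives $q_{2,2+n}\ge q_{12}-C'J$, where $C'$ does not depend on $L$. All the $q_{ij}$ are positive by (6). Hence (5), with $k=2$, yields

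$$(1-\rho)q_{12}\ge\varepsilon r_2\ge\sum_{n\le n_0}d_nq_{2,2+n}\ge(1-\rho/2)q_{12}-C'J.$$

So $C'J\ge\rho q_{12}/2\ge\rho R_{L-2}/2\ge\rho z^{2-L}/2$.

(ii) If all the other coordinates are at least $K+1$, then $\gamma_1=\varepsilon q_{11}-1$. This event has probability $\rho^{(K+1)(L-1)}$. By (6) and (7),

$$\rho^{(K+1)L+1}R_{L-1}\le J_K^+\le J_U.$$

By Lemma 4.2(ii), both ends are asymptotic to $(K+1)^{1-L}\varepsilon^{-L}$.

(iii) The function $x_1(x_1+1)/(2\varepsilon)$ has drift $\rho/\varepsilon-x_1$, which gives the first inequality. The second is proved in Appendix A.2. $\square$

**Example 7.3.** For ten stations in heavy traffic, the true mean is asymptotic to $10/(1-\rho)$. The lower and upper bounds of [1, Theorem 4.1] are asymptotic to

$$\frac1{1-\rho}\qquad\text{and}\qquad\frac1{512\,(1-\rho)^{10}}.$$

The lower bound captures only the first queue. For a line of $L$ stations, a functional upper bound of the type in [1, Section 9] which is valid for all $\rho<1$ must have pole order $M\ge L$.

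## 8 Stability tests for the loop

In the tandem line, (5) forces the coefficients to grow exponentially from the last buffer back to the first. In the loop, the shared station also forces the last coefficients to be at least a fixed multiple of the first. For a long loop these requirements conflict.

**Lemma 8.1.** *Suppose that $\theta_{n_0}\le\lambda/2$ and $L\ge n_0+2$. If depth $K$ is feasible for the loop, then*

$$\lambda^2\left(1+\tfrac\lambda2R_{L-2-n_0}\right)<2.\tag{8}$$

**Proof:** Fix $2\le j\le L$. Consider the states which are at least $K+1$ on $\{1\}\cup\{j,\dots,L\}$ and zero elsewhere. At these states $b_1$ is blocked, the mean displacement is $\lambda e_1-e_j$, and every transition stays in the cell of $s^j$. Letting $x_k\to\infty$ in (1) gives

$$q_{jk}(s^j)\ge1+\lambda q_{1k}(s^j)\qquad\text{for }k\in\{1\}\cup\{j,\dots,L\}.$$

With Lemma 6.1, this implies

$$q_{1j}\ge\lambda q_{11}\quad(2\le j\le L),\qquad q_{jk}\ge\lambda q_{1k}\quad(2\le j\le k\le L,\ j<L).\tag{9}$$

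Apply Lemma 6.2 with $B=\{1\}$. Here $f_1=2(1-f_L)$, so (9) gives

$$0\ge1+(\lambda-f_1)q_{11}+\lambda(f_1-f_L)q_{11}=1-(2-3\lambda)(1-f_L)q_{11}.$$

Thus $q_{11}>0$. By (9) we may write

$$r_{L-n}=\lambda^2q_{11}(1+t_n),\qquad t_n\ge0\qquad(0\le n\le L-2).$$

For $n_0\le n\le L-2$, Lemma 6.3 applies to $k=L-n$ and gives

$$\varepsilon t_n\ge\lambda-\theta_n+\sum_{m=1}^nd_mt_{n-m}\ge\frac\lambda2+\sum_{m=1}^{n-n_0}d_mt_{n-m}.$$

By (2) and induction, $t_n\ge\frac\lambda2R_{n-n_0}$. In particular,

$$q_{12}\ge r_2\ge\lambda^2q_{11}\left(1+\tfrac\lambda2R_{L-2-n_0}\right).\tag{10}$$

Finally, apply Lemma 6.2 with $B=\{1,2\}$ and $k=1$. The terms with $i\ge3$ are nonnegative, so

$$(f_1-\lambda)q_{11}>(f_1-1)q_{12}.$$

Now $f_1=2(1-\theta_{L-2})\ge2-\lambda$, whence $f_1-\lambda\le2(f_1-1)$. Thus $q_{12}<2q_{11}$, and (10) gives (8). $\square$

**Theorem 8.2: (The arrival rates that can be certified).** *Consider the loop, with $L\ge3$ and $0<\lambda<2/3$.*

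(i) *Depth $1$ is feasible if $\lambda^2(1-\lambda^2)^{-L}\le1/16$, and infeasible if $\lambda^2(1-\lambda^2)^{-L}\ge100$. Hence the supremum of the rates at which it is feasible is*

$$(1+o(1))\sqrt{\frac{\log L}{L}}\qquad\text{as }L\to\infty.$$

(ii) *For fixed $\lambda$, the least feasible depth is $\Theta(\log L)$ as $L\to\infty$.*

**Proof:** (i) Suppose depth $1$ is feasible. Take $n_0=\lceil4/(\pi\lambda^2)\rceil$, so that $\theta_{n_0}\le\lambda/2$. By (8) and Lemma 4.2(iii),

$$\lambda^2z^{-L}<4z^{-n_0-1}.$$

This also holds trivially when $L\le n_0+1$. Since $\lambda^2<4/9$, we have $\log(1/z)\le4\lambda^2/3$. Hence

$$(n_0+1)\log(1/z)\le\tfrac43\left(\tfrac4\pi+\tfrac89\right)<3,$$

and $\lambda^2z^{-L}<4e^3<100$.

For feasibility, let $Y=x_2+\dots+x_L$ and $g=\frac2{2+\lambda}1\{x_1=0\}$. Since $1\{x_1=0\}\ge1-u_1-u_L$,

$$\mathcal Ag\le2u_1-\frac{2\lambda}{2+\lambda}(1-u_L),\qquad\text{so}\qquad\lambda-2u_1+\mathcal Ag\le\frac{\lambda^2}2+\lambda u_L.$$

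Take $W=x_1|x|+gY+\frac\lambda2|x|^2+2\lambda^2U$. Writing $O(1)$ for terms bounded in $x$,

$$\mathcal AW=x_1(\lambda-u_L)+|x|(\lambda-2u_1)+Y\mathcal Ag+\lambda|x|(\lambda-u_L)+2\lambda^2\mathcal AU+O(1).$$

We have $u_1+u_L=1$ whenever $x_1\ge1$. Lemmas 5.1(ii) and 4.2(iii) therefore give

$$\mathcal AW\le\left(2\lambda+\lambda^2+4\lambda^2z^{-L}-1\right)x_1-\frac{\lambda^2}2Y+O(1).$$

If $\lambda^2z^{-L}\le1/16$, then $\lambda\le1/4$, and the coefficient of $x_1$ is at most $-3/16$. A positive multiple of $W$ then satisfies (1).

For any fixed $c>0$, the root of $\lambda^2(1-\lambda^2)^{-L}=c$ has $\lambda^2\sim(\log L)/L$. This gives the asymptotic formula.

(ii) Let $T=2(K+1)/\lambda$ and $n_0=\lceil Te^T\rceil$, so that $\theta_{n_0}\le\lambda/2$. Since $R_n$ is nondecreasing, (2) gives $\varepsilon R_n\ge(1-\lambda/2)R_{n-n_0}$ for $n\ge n_0$. Hence

$$R_n\ge(1+\lambda/2)^{\lfloor n/n_0\rfloor}.$$

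By (8), feasibility forces $L\le Cn_0$, where $C$ depends only on $\lambda$. Thus $K\ge(\lambda/2-o(1))\log L$.

Conversely, let $r=(1+\rho)/2$, and choose $K=O(\log L)$ with $Lr^{K+1}<(1-\rho)/2$. By Lemma 4.1(iii), $\theta_n>\rho$ for all $n\le L$. The workload $|x|+x_1/2$ of the shared station has drift $\rho-u_1-u_L$. By (3), the function

$$W=\tfrac12(|x|+x_1/2)^2+\sum_{k=2}^{L-1}x_kH_{kL}$$

satisfies

$$\mathcal AW\le-\tfrac32(1-\rho)x_1-\sum_{k=2}^L(\theta_{L-k}-\rho)x_k+O(1).$$

A positive multiple of it satisfies (1). $\square$

**Example 8.3.** If $L\ge10$, then $\frac49(\frac95)^L>100$. So the face based program is infeasible at all loads sufficiently close to $1$. No choice of the pole order $M$ in [1, Section 9] produces a functional upper bound for the whole range $\rho<1$.

The faces do nevertheless help. For a single quadratic, (8) with $n_0=1$ gives $\lambda^3(1-\lambda)^{3-L}<4$, which allows only $\lambda=O((\log L)/L)$.

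## 9 Another approach: one cubic

Neither network is intrinsically hard to bound.

**Theorem 9.1: (Cubic test functions).**

(i) *For the tandem line, (1) holds with $J=1+2L^2/(1-\rho)$ and a single cubic polynomial $W$ which is nonnegative on the orthant.*

(ii) *For the loop and every $\lambda<2/3$, (1) holds with a finite $J$ and such a cubic. Hence the loop is positive recurrent, with finite mean population.*

**Proof:** With $N_0=0$, put

$$G_k=N_{k-1}\binom{x_k+1}2+\binom{x_k+2}3.$$

For $k>k_0$, only arrivals and services at $b_{k-1}$ or $b_k$ change $G_k$. Adding their contributions,

$$\mathcal AG_k=-\varepsilon\binom{x_k+1}2-N_{k-1}x_k+u_{k-1}N_{k-1}(x_k+1).$$

In the tandem line, also $\mathcal AG_1=-\varepsilon\binom{x_1+1}2+\lambda(x_1+1)$. In all these cases,

$$\mathcal AG_k\le-\varepsilon x_k^2/2+|x|+1.\tag{11}$$

For (i), take $W=L^{-1}\sum_kG_k$. Then

$$\mathcal AW+|x|\le1+2|x|-\frac{\varepsilon|x|^2}{2L^2}\le1+\frac{2L^2}\varepsilon.$$

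For (ii), let $Z=x_3+\dots+x_L$ and $\Phi=2N_2^3+(x_1+2Z)^3$. Using $x_1(u_1+u_L)=x_1$, we have for some constant $C$

$$\mathcal A\Phi\le6N_2^2(\lambda-u_2)+3x_1^2(\lambda-2+2u_2)+C(1+Z)(1+|x|).$$

Whether $x_2=0$ or $x_2\ge1$, the first two terms add to at most $-(6-9\lambda)N_2^2$. By (11), the function $W=\Phi+\kappa\sum_{k\ge3}G_k$ has

$$\mathcal AW\le-(6-9\lambda)N_2^2+CZ(N_2+Z)-\frac{\kappa\varepsilon}{2L}Z^2+O(1+|x|).$$

For large $\kappa$ this quadratic form in $(N_2,Z)$ is negative definite, so (1) holds. Foster's criterion and [1, Lemma 3.1] give the last assertion. $\square$

## 10 Concluding remarks

On the balanced tandem line, the faces replace the growth factor $(1-\rho)^{-1}$ per station by $(1-\rho^2)^{-1}$. No sharper way of verifying the average cost inequality for the same functions can reduce this factor, and no fixed depth can bring it to one. On the loop, feasibility at a fixed load requires a depth at which there are $\exp((1+o(1))L\log\log L)$ cells.

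These lower bounds concern quadratics on the cells of $x\wedge K$. They do not cover oblique partitions, such as those used for switching curves in [1, Section 6]. It would be useful to know for which other networks a cubic succeeds where the faces fail.

## Appendix A.1: The proof of Lemma 4.1

Each clock acts on the loss line by a map which preserves the componentwise order.

(i) The first buffer is uniform on $\{0,\dots,K\}$ in steady state.

(ii) Suppose $\theta_n>t$, and let $1\le m\le n$. In steady state, the number $A$ of customers offered to buffer $m$ during $[0,T]$ has mean $\theta_{m-1}T>K+1$. It is independent of clock $m$. If that clock is silent throughout, at least $A-K$ customers are lost. Thus $d_mT>e^{-T}$. Summing over $m\le n$ gives $n<Te^T$.

(iii) Thin clock $0$ to rate $r$, which can only lower the throughput. The thinned line is dominated by a tandem line with infinite buffers and load $r$. By the product form, each buffer loses customers at rate at most $r\cdot r^K$.

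(iv) We use the empty interval method, as in [10]. Adjoin a buffer $0$ which is always occupied. Let $P(a,b)$ be the stationary probability that at least one of the buffers $a+1,\dots,b$ is occupied. Then $P(a,a)=0$, and $P(-1,b)=1$ for $b\ge0$. For $0\le a<b$, equating the rates at which the interval fills and empties gives

$$P(a-1,b)-P(a,b)=P(a,b)-P(a,b-1).$$

Thus $\theta_n=P(n-1,n)$ is the probability that a simple random walk started at $1$ takes $n$ upward steps before reaching $0$. So $d_n$ is the probability that it reaches $0$ with exactly $n$ downward steps.

Conditioning on the first step gives $D=\zeta/2+D^2/2$. Hence $D=1-\sqrt{1-\zeta}$ and $\sum_n\theta_n\zeta^n=(1-\zeta)^{-1/2}$. The stated inequality is the usual bound on the central binomial coefficient.

(v) The function

$$h_n(s)=\text{constant}-\int_0^\infty\big[P_s(s_n(t)\ge1)-\theta_n\big]\,dt$$

solves the equation, and it is nonincreasing by order preservation. Choose the constant so that its minimum is $0$. Its maximum is at most the largest mean coupling time of two copies driven by the same clocks.

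Once the first $i-1$ buffers agree in the two copies, they continue to agree. Buffer $i$ then agrees as soon as clock $i$ rings $K$ times with no intervening ring of clock $i-1$. This takes mean time $2^K-1$. Summing over $i$ gives the bound. $\square$

## Appendix A.2: The proofs of Lemma 7.1 and Theorem 7.2(iii)

Both proofs use one identity. In the tandem line, suppose $W$ has constant quadratic coefficients, so that $F_k(x)=\sum_iq_{ki}x_i+p(x\wedge K)$.

Fix $j\ne k$. Set $x_k$, $x_{j-1}$ and $x_{j+1}$ equal to $K+1$, omitting indices outside $\{1,\dots,L\}$. Set $x_j=m$, and let $w$ denote the remaining coordinates. Write $P_m(w)$ for the value of $p$ at this state, and put

$$\Delta_m=P_{m+1}-P_m\quad(m\ge0),\qquad\Delta_{-1}=q_{k,j+1}-q_{kj}.$$

Note that $\Delta_K=\Delta_{K+1}=0$.

Customers enter $b_j$ at rate $\alpha$, where $\alpha=\rho$ if $j=1$ and $\alpha=1$ otherwise. A service at $b_j$ changes $F_k$ by $\Delta_{-1}-\Delta_{m-1}$. This expression also gives the correct contribution, zero, when $m=0$.

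The transitions not involving $b_j$ act on $w$ through a generator $\mathcal M$. It describes at most three independent tandem lines, each with Poisson input of rate $\rho$ or $1$. Collecting terms,

$$\mathcal AF_k=\eta(w)+\mathcal MP_m+\alpha\Delta_m-\Delta_{m-1}\qquad(0\le m\le K+1),\tag{12}$$

where $\eta$ does not depend on $m$.

**Proof of Lemma 7.1:** Let $\gamma^m(w)$ be the value of $\gamma_k$ at the above state. Taking differences in (12) gives

$$\Delta_{m-1}=\gamma^m-\gamma^{m+1}+(1+\alpha-\mathcal M)\Delta_m-\alpha\Delta_{m+1}\qquad(0\le m\le K).$$

Iterate downward from $m=K$. This expresses the constant $\Delta_{-1}$ as a linear combination of the functions $\mathcal M^i\gamma^m$, with $i\le K$ and $m\le K+1$. The coefficients are bounded in terms of $K$.

Let $\mathcal M^*$ be the adjoint of $\mathcal M$ under the product form law of $w$. It is the generator of the reversed lines with input rate $\rho$, plus one term

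$$g\ \mapsto\ \varepsilon\left[\rho^{-1}1\{w_l\ge1\}\,g(w-e_l)-g(w)\right]$$

for the first buffer $l$ of each line fed at rate $1$.

If a bounded function $g$ depends on $n$ coordinates, then $\mathcal M^*g$ depends on at most $2n+3$, and

$$\|\mathcal M^*g\|_\infty\le(4n+6/\rho)\|g\|_\infty.$$

Hence $\|(\mathcal M^*)^i1\|_\infty\le C_1$ for $i\le K$, where $C_1$ depends only on $K$ and $\rho$. Since $\gamma^m\ge0$,

$$|E\,\mathcal M^i\gamma^m|=\big|E[\gamma^m(\mathcal M^*)^i1]\big|\le C_1E\gamma^m.$$

Finally, restricting to the event that $x_j=m$ and its neighbors are at least $K+1$ shows that $E\gamma_k\ge\varepsilon\rho^{3K+3}E\gamma^m$. Taking the mean of the expression for $\Delta_{-1}$ proves the lemma. $\square$

**Proof of Theorem 7.2(iii):** Suppose $\mathcal AW+|x|\ge J$. Lemma 6.1 applies to $-W$. The argument leading to (4) and (7) shows that $\bar\gamma_k:=1+\mathcal AF_k\ge0$ and

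$$\frac{L\rho}\varepsilon-J\ge\frac{\rho^{K+2}}\varepsilon\sum_kE\bar\gamma_k.$$

Fix $k$ and put $\omega=\rho^{(K+1)(L-1)}$. With probability $\omega$ all the other coordinates are at least $K+1$. In that case $\bar\gamma_k=\beta_k:=1-\varepsilon q_{1k}\ge0$.

Next suppose that $x_j=m\le K$ for one index $j\ne k$, and the rest are at least $K+1$. This has probability at least $\varepsilon\omega\alpha^m$. By (12), $\bar\gamma_k=\beta_k+\alpha\Delta_m-\Delta_{m-1}$ on this event. Moreover,

$$\sum_{m=0}^K\alpha^m(\beta_k+\alpha\Delta_m-\Delta_{m-1})\ge-\Delta_{-1}=q_{kj}-q_{k,j+1}.$$

For each $k$ these events are disjoint, and their contributions are nonnegative. Discard the contribution of $\beta_1$, and those with $j=k-1$. This leaves

$$\frac{L\rho}\varepsilon-J\ge\rho^{K+2}\omega\left[\sum_{k=2}^L\Big(\frac1\varepsilon-q_{1k}\Big)+\sum_{k=1}^L\ \sum_{j\notin\{k-1,k\}}(q_{kj}-q_{k,j+1})\right].$$

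The double sum telescopes to

$$\sum_{k<L}q_{k,k+1}+\sum_{k\ge2}(q_{k1}-q_{k,k-1})=\sum_{k\ge2}q_{1k}.$$

So the bracket equals $(L-1)/\varepsilon$, and

$$J\le\frac\rho\varepsilon+(L-1)\rho\,\frac{1-\rho^{(K+1)L}}{1-\rho}\le\frac\rho\varepsilon+(K+1)L(L-1).\qquad\square$$
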